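\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gA}{g_{\alpha}^{\mathrm{A}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\relint}{relint}

\title{A Short Convergence Proof for Computing\\ the Petz-Augustin Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu, Tseng, and Li showed that their Blahut-Arimoto-type algorithm, run with exact gradients for $T$ iterations, approximates the Petz-Augustin capacity of order $\alpha\in(1/2,1)$ to within $\log(n)/T$.
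Here, $n$ is the number of inputs of a finite-dimensional classical-quantum channel.
Their proof computes and bounds the Hessian of the Petz-Augustin information.
We prove the same bound in about a page, for every $\alpha\in(0,1)$, without differentiating any matrix function.
The main observation is that the exponential of the negative Petz-R\'{e}nyi divergence is concave in its second argument.
Hence, the state attaining the Petz-Augustin information satisfies the optimality condition of a log-optimal portfolio, and this condition is all that Arimoto's telescoping argument needs.
The only matrix inequality we use is the operator concavity of $x\mapsto x^{1-\alpha}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
In 1972, Blahut \cite{Blahut1972} and Arimoto \cite{Arimoto1972} found a multiplicative iteration that computes the capacity of a discrete memoryless channel.
Arimoto's analysis is brief: the objective value never decreases, and the optimization errors are bounded by the terms of a telescoping sum.

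The study of error exponents leads to a one-parameter family of capacities \cite{Augustin1978,Csiszar1995}.
For classical-quantum (CQ) channels, the relevant family is the Petz-Augustin capacity \cite{Dalai2017,Li2025,Renes2025}.
Chu, Tseng, and Li \cite{Chu2025,Chu2026} extended the Blahut-Arimoto algorithm to this quantity and recovered the classical error bound $\log(n)/T$ for orders in $(1/2,1)$.
Their analysis is much heavier than Arimoto's.
The objective function is defined through a minimization over quantum states that has no closed-form solution, and they control its curvature by differentiating the minimizer.

We show that one scalar inequality satisfied by the minimizer is enough.
With this inequality, Arimoto's argument applies as it stands.

\subsection{Problem Formulation}
Let $\mathcal{D}_d$ be the set of $d\times d$ density matrices and $\Delta_n$ the probability simplex in $\mathbb{R}^n$.
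Throughout, we fix an order $\alpha\in(0,1)$ and a CQ channel $\W\colon\{1,\dots,n\}\to\mathcal{D}_d$.
We assume nothing about the ranks of the states $\W(j)$ or of their sum.

The Petz-R\'{e}nyi divergence \cite{Petz1986} is
\[
  D_{\alpha}(A\|Q)\coloneqq\frac{1}{\alpha-1}\log\Tr\left[A^{\alpha}Q^{1-\alpha}\right],
\]
with the value $+\infty$ when the trace vanishes.
The Petz-Augustin information of $p\in\Delta_n$ is
\begin{equation}
  \label{def:AugInfo}
  I_{\alpha}^{\mathrm{A}}(p,\W)\coloneqq\min_{Q\in\mathcal{D}_d}\sum_{j=1}^n p[j]\,D_{\alpha}(\W(j)\|Q),
\end{equation}
where terms with $p[j]=0$ are omitted.
We call any minimizer in \eqref{def:AugInfo} a \emph{Petz-Augustin mean} of $p$.
Writing $\gA(p)\coloneqq-I_{\alpha}^{\mathrm{A}}(p,\W)$, we wish to compute the Petz-Augustin capacity
\[
  C_{\W,\alpha}\coloneqq-\min_{p\in\Delta_n}\gA(p).
\]

The algorithm of Chu et al.\ \cite[Section~5.2]{Chu2026} reads as follows.
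\begin{itemize}
  \item Start from the uniform distribution $p_1$.
  \item Given $p_t$, take a Petz-Augustin mean $Q_t$ of $p_t$ and set
  \begin{equation}
    \label{alg:BA}
    p_{t+1}[j]=\frac{p_t[j]\,e^{D_{\alpha}(\W(j)\|Q_t)}}{Z_t},
    \qquad
    Z_t\coloneqq\sum_{k=1}^n p_t[k]\,e^{D_{\alpha}(\W(k)\|Q_t)}.
  \end{equation}
\end{itemize}
The exponents in \eqref{alg:BA} are the coordinates of $-\nabla\gA(p_t)$, so this is entropic mirror descent with unit step size, which is how they state it.
As in their theorem, each iteration is assumed to be carried out exactly.

\subsection{Main Results}
In Section~\ref{sec:MaximizingAugInfo}, we prove that the iterates \eqref{alg:BA} satisfy
\[
  \gA(p_{T+1})-\min_{p\in\Delta_n}\gA(p)\leq\frac{\log(n)}{T}
\]
for every $\alpha\in(0,1)$ and $T\geq1$ (Theorem~\ref{thm:main}).
For $\alpha\in(1/2,1)$, this is the main theorem of Chu et al.\ \cite[Theorem~5.4]{Chu2026}, with the same algorithm, the same last iterate, and the same constant.

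The proof has three steps.
\begin{enumerate}
  \item The function $F_j(Q)=e^{-D_{\alpha}(\W(j)\|Q)}$ is homogeneous of degree one and has convex superlevel sets. It is therefore concave.
  \item A Petz-Augustin mean $Q_{\star}$ of $p$ maximizes $\sum_j p[j]\log F_j(Q)$. Comparing $Q_\star$ with nearby mixtures gives $\sum_j p[j]F_j(Q)/F_j(Q_{\star})\leq1$ for every state $Q$.
  \item By Jensen's inequality, $\log Z_t$ then lies between the Petz-Augustin information of $p_t$ and that of $p_{t+1}$. A telescoping sum finishes the proof.
\end{enumerate}
The first two steps also give short proofs of the gradient formula and of the relative smoothness lemma used by Chu et al.\ (Corollary~\ref{cor:smooth}).

\section{Related Work}
\label{sec:RelatedWork}
The algorithm \eqref{alg:BA} and its error bound for $\alpha\in(1/2,1)$ are due to Chu et al.\ \cite{Chu2025,Chu2026}.
They show that $\gA$ is $1$-smooth relative to the negative Shannon entropy and then apply the convergence theorem of Lu et al.\ \cite[Theorem~3.1]{Lu2018}, as He et al.\ \cite{He2024} did for the mutual information.
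Most of the work lies in the smoothness claim, which is proved in \cite[Appendix~D]{Chu2025}.
That proof starts from a fixed-point equation for the Petz-Augustin mean and differentiates it.
This expresses the Hessian of $\gA$ through the eigendecomposition of the mean and divided differences of a power function.
Three further lemmas then serve to bound the Hessian.
Our proof uses none of these steps, nor the theorem of Lu et al.

Other algorithms compute $C_{\W,\alpha}$ through the Petz-R\'{e}nyi information, which has a closed form.
These include the fast gradient approach in \cite[Section~4]{Chu2026}, the mirror descent method of Lai and Cheng \cite{Lai2026}, and the multiplicative gradient method of Chu and Li \cite{ChuLi2026}.
The last has a closed-form update and an error of at most $(2-\alpha)\log(n)/(\alpha T)$ for all $\alpha\in(0,1)$.
All three generate iterates different from \eqref{alg:BA}.
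Among their analyses, that of Chu and Li is the closest to our subject.
It verifies a Hessian inequality and converts it, by convex conjugation, into the relative smoothness of a surrogate function \cite[Lemmas~3 and~14]{ChuLi2026}.
This appears to give another second-order route to the relative smoothness of $\gA$ for all $\alpha\in(0,1)$.
We therefore regard the argument, rather than the wider range of orders, as our contribution.

Each technique in our proof is classical.
The passage from homogeneity and convex superlevel sets to concavity is the normalization argument familiar from Minkowski's inequality.
Lemma~\ref{lemma:optimality} and its proof adapt the optimality condition for log-optimal portfolios; see Bell and Cover \cite{Bell1988} and Cover and Thomas \cite[Section~16.2]{Cover2006}.
The proof of Theorem~\ref{thm:main} follows Arimoto \cite{Arimoto1972}.
To our knowledge, the concavity of $F_j$ has not previously been used to analyze \eqref{alg:BA}.

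\section{Preliminaries}
\label{sec:Preliminaries}
We fix notation, state the one result that we import, and check that the algorithm is well defined.

\subsection{Notations}
We write $\mathcal{B}_{d,+}$ and $\mathcal{B}_{d,++}$ for the $d\times d$ positive semidefinite and positive definite matrices, and $A\geq B$ when $A-B\in\mathcal{B}_{d,+}$.
The set $\relint(\Delta_n)$ consists of the probability vectors with no zero coordinate.
Since $\alpha$ and $\W$ are fixed, we abbreviate $I_{\alpha}^{\mathrm{A}}(p,\W)$ as $I(p)$.

\subsection{Operator Concavity}
\begin{lemma}[{\cite[Theorems~V.1.9 and~V.2.5]{Bhatia1997}}]
  \label{lemma:operator}
  For $A,B\in\mathcal{B}_{d,+}$, $r\in(0,1)$, and $s\in[0,1]$,
  \[
    \left((1-s)A+sB\right)^{r}\geq(1-s)A^{r}+sB^{r}.
  \]
\end{lemma}

\subsection{Petz-Augustin Means}
For $Q\in\mathcal{B}_{d,+}$ and $1\leq j\leq n$, define
\begin{equation}
  \label{def:F}
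  F_j(Q)\coloneqq e^{-D_{\alpha}(\W(j)\|Q)}
  =\left(\Tr\left[\W(j)^{\alpha}Q^{1-\alpha}\right]\right)^{1/(1-\alpha)}.
\end{equation}
Each $F_j$ is continuous and nonnegative, is positive on $\mathcal{B}_{d,++}$, and satisfies $F_j(cQ)=cF_j(Q)$ for $c\geq0$.

The Petz-Augustin means of $p$ are the maximizers of the continuous function $\prod_{j:\,p[j]>0}F_j^{\,p[j]}$ on the compact set $\mathcal{D}_d$, so they exist.
The maximum is positive, and hence every mean $Q_{\star}$ has $F_j(Q_{\star})>0$ whenever $p[j]>0$.
In particular, the iterates \eqref{alg:BA} are well defined and stay in $\relint(\Delta_n)$.

\section{Maximizing the Petz-Augustin Information}
\label{sec:MaximizingAugInfo}
This section contains the whole convergence proof.
Lemma~\ref{lemma:concave} shows that each $F_j$ is concave, Lemma~\ref{lemma:optimality} deduces an optimality condition for the inner problem \eqref{def:AugInfo}, and Theorem~\ref{thm:main} turns that condition into the error bound.

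\subsection{Inner Subproblem: An Optimality Condition}
By Lemma~\ref{lemma:operator}, the trace in \eqref{def:F} is concave in $Q$.
Our key observation is that it stays concave after being raised to the power $1/(1-\alpha)>1$.

\begin{lemma}
  \label{lemma:concave}
  For any $\alpha\in(0,1)$, each function $F_j$ is concave on $\mathcal{B}_{d,+}$.
\end{lemma}
\begin{proof}
  The set
  \[
    \left\{Q\in\mathcal{B}_{d,+}\mid F_j(Q)\geq1\right\}
    =\left\{Q\in\mathcal{B}_{d,+}\mid\Tr\left[\W(j)^{\alpha}Q^{1-\alpha}\right]\geq1\right\}
  \]
  is convex by Lemma~\ref{lemma:operator}.
  Let $A,B\in\mathcal{B}_{d,++}$, and put $a=F_j(A)$ and $b=F_j(B)$.
  By homogeneity, the set contains $A/a$ and $B/b$, and so it contains their convex combination $(A+B)/(a+b)$.
  This says that $F_j(A+B)\geq F_j(A)+F_j(B)$.
  The inequality extends to $\mathcal{B}_{d,+}$ by continuity, and together with homogeneity it gives concavity.
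\end{proof}

\begin{lemma}
  \label{lemma:optimality}
  Let $\alpha\in(0,1)$, and let $Q_{\star}$ be a Petz-Augustin mean of $p\in\relint(\Delta_n)$.
  Then,
  \[
    \sum_{j=1}^n p[j]\,\frac{F_j(Q)}{F_j(Q_{\star})}\leq1,\qquad\forall Q\in\mathcal{D}_d.
  \]
\end{lemma}
\begin{proof}
  For $s\in(0,1)$, we have
  \[
    0\geq\sum_{j=1}^n p[j]\log\frac{F_j((1-s)Q_{\star}+sQ)}{F_j(Q_{\star})}
    \geq\sum_{j=1}^n p[j]\log\left(1+s\left(\frac{F_j(Q)}{F_j(Q_{\star})}-1\right)\right),
  \]
  where the first inequality is the optimality of $Q_{\star}$ and the second is Lemma~\ref{lemma:concave}.
  Divide by $s$ and let $s\downarrow0$.
\end{proof}

\subsection{Outer Subproblem: The Convergence Rate}

\begin{theorem}
  \label{thm:main}
  Let $\alpha\in(0,1)$, let $\W\colon\{1,\dots,n\}\to\mathcal{D}_d$ be a CQ channel, and let $p_1,p_2,\dots$ be generated by the exact iteration \eqref{alg:BA} from the uniform distribution.
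  Then, for every integer $T\geq1$,
  \[
    \gA(p_{T+1})-\min_{p\in\Delta_n}\gA(p)\leq\frac{\log(n)}{T}.
  \]
\end{theorem}
\begin{proof}
  In the notation \eqref{def:F}, the update is $p_{t+1}[j]=p_t[j]/(Z_tF_j(Q_t))$.
  Jensen's inequality gives
  \begin{align*}
    I(p_t)&=\sum_{j=1}^n p_t[j]\log\frac{1}{F_j(Q_t)}\leq\log Z_t,\\
    -I(p_{t+1})&=\sum_{j=1}^n p_{t+1}[j]\log F_j(Q_{t+1})
    \leq\log\left(\frac{1}{Z_t}\sum_{j=1}^n p_t[j]\,\frac{F_j(Q_{t+1})}{F_j(Q_t)}\right)
    \leq-\log Z_t,
  \end{align*}
  where the last step is Lemma~\ref{lemma:optimality}.
  Thus $I(p_t)\leq\log Z_t\leq I(p_{t+1})$ for every $t$, and so $\log Z_t\leq I(p_{T+1})$ for every $t\leq T$.

  Now fix any $p\in\Delta_n$.
  Since $Q_t$ is feasible in \eqref{def:AugInfo}, we have, for $t\leq T$,
  \[
    I(p)-I(p_{T+1})
    \leq\sum_{j=1}^n p[j]\log\frac{1}{F_j(Q_t)}-\log Z_t
    =\sum_{j=1}^n p[j]\log\frac{p_{t+1}[j]}{p_t[j]}.
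  \]
  Summing over $t=1,\dots,T$ and using $p_1[j]=1/n$ and $p_{T+1}[j]\leq1$, we obtain
  \[
    T\left(I(p)-I(p_{T+1})\right)\leq\sum_{j=1}^n p[j]\log\frac{p_{T+1}[j]}{p_1[j]}\leq\log(n).
  \]
  As $\gA=-I$ and $p$ is arbitrary, the theorem follows.
\end{proof}

The proof above does not refer to gradients or to relative smoothness, but both can be read off from the two lemmas.
Part~(i) below recovers the gradient formula of Cheng et al.\ \cite[Equation~(25)]{Cheng2022}, by which Chu et al.\ identify \eqref{alg:BA} with entropic mirror descent.
Part~(ii) is their relative smoothness lemma \cite[Lemma~5.3]{Chu2026}, stated there for $\alpha\in[1/2,1)$.
The proof is in Appendix~\ref{appendix:smooth}.

\begin{corollary}
  \label{cor:smooth}
  Let $\alpha\in(0,1)$, and let $h(p)\coloneqq\sum_j p[j]\log p[j]$.
  \begin{enumerate}
    \item[(i)] Let $Q_{\star}$ be a Petz-Augustin mean of $p\in\relint(\Delta_n)$, and let $v[j]\coloneqq D_{\alpha}(\W(j)\|Q_{\star})$.
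    Then, as a function on $\Delta_n$, $\gA$ is differentiable at $p$ with gradient $-v$.
    \item[(ii)] The function $h-\gA$ is convex on $\Delta_n$; that is, $\gA$ is $1$-smooth relative to $h$.
  \end{enumerate}
\end{corollary}

\begin{remark}
  The power $1/(1-\alpha)$ in \eqref{def:F} is what yields the unit step size.
  Using only the concavity of the trace, the proof of Lemma~\ref{lemma:optimality} would give the weaker inequality $\sum_j p[j](F_j(Q)/F_j(Q_{\star}))^{1-\alpha}\leq1$, which corresponds to the step size $1-\alpha$.
\end{remark}

\section{Remarks}
Like the theorem of Chu et al., Theorem~\ref{thm:main} counts exact outer iterations.
An implementation must approximate each $Q_t$.
For $\alpha\in(1/2,1)$, their linearly convergent fixed-point method \cite[Section~5.1]{Chu2026} does this.
Our proof does not depend on that method, and we make no claim about the cost of the inner problem for $\alpha\leq1/2$.

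Quantum states enter the argument only through Lemma~\ref{lemma:concave}.
The proofs of Lemma~\ref{lemma:optimality} and Theorem~\ref{thm:main} remain valid for $I(p)=\min_Q\sum_j p[j]\log(1/F_j(Q))$ whenever $F_1,\dots,F_n$ are continuous, nonnegative, and concave on a compact convex set and are all positive at some point of it.

\appendix

\section{Proof of Corollary~\ref{cor:smooth}}
\label{appendix:smooth}

\begin{proof}[Proof of (i)]
  Let $q\in\relint(\Delta_n)$, and let $Q$ be a Petz-Augustin mean of $q$.
  Then,
  \[
    \inner{v}{q}-I(q)-\sum_{j=1}^n q[j]\log\frac{q[j]}{p[j]}
    =\sum_{j=1}^n q[j]\log\frac{p[j]F_j(Q)}{q[j]F_j(Q_{\star})}
    \leq\log\sum_{j=1}^n p[j]\,\frac{F_j(Q)}{F_j(Q_{\star})}
    \leq0,
  \]
  where the first inequality is Jensen's and the second is Lemma~\ref{lemma:optimality}.
  By \eqref{def:AugInfo}, we also have $I(q)\leq\inner{v}{q}$ and $I(p)=\inner{v}{p}$.
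  Combining these facts with $\log x\leq x-1$ gives
  \[
    0\leq\gA(q)-\gA(p)+\inner{v}{q-p}
    \leq\sum_{j=1}^n q[j]\log\frac{q[j]}{p[j]}
    \leq\sum_{j=1}^n\frac{(q[j]-p[j])^2}{p[j]}.
  \]
  The right-hand side is $O(\|q-p\|_2^2)$, which proves the claim.
\end{proof}

A gradient on $\Delta_n$ is determined up to adding a constant to all coordinates.
Such a constant cancels in the entropic mirror descent update $p_{t+1}[j]\propto p_t[j]\exp(-\nabla\gA(p_t)[j])$.
Hence, this update coincides with \eqref{alg:BA} for every choice of the means $Q_t$.

\begin{proof}[Proof of (ii)]
  By \eqref{def:AugInfo} and \eqref{def:F},
  \[
    h(p)-\gA(p)=\min_{Q\in\mathcal{D}_d}\sum_{j=1}^n p[j]\log\frac{p[j]}{F_j(Q)},
  \]
  with the conventions $0\log(0/y)=0$ for $y\geq0$ and $x\log(x/0)=+\infty$ for $x>0$.
  The function $(x,y)\mapsto x\log(x/y)$ is jointly convex and is non-increasing in $y$.
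  By Lemma~\ref{lemma:concave}, the sum is therefore jointly convex in $(p,Q)$.
  Its minimum over the convex set $\mathcal{D}_d$ is then convex in $p$.
\end{proof}

\end{document}
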